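# How Many Sweeps Does Iterative Aggregation Need for Markov Decision Processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendelssohn's procedure for discounted Markov decision processes (MDPs) aggregates a linear program with column weights from the primal iterate and row weights from the dual iterate. As printed, it never changes the relative values within an aggregate state. The natural repair performs $s$ sweeps of successive approximations between master problems. For a fixed discount factor $0<\beta<1$ and $N$ states, the number of sweeps needed to guarantee convergence is shown to be $\log_{1/\beta}N$, up to an additive constant depending only on $\beta$. The upper bound assumes a positive value function, a bound on the initial dual mass and, for dual convergence, a unique optimal policy. Below the threshold and for $s\ge2$, there is a problem on which every positive dual update fails from almost every primal start. For $s=1$ and large $N$, the procedure fails on an open set of problems and starts although every master problem is Leontief. If the column weights are instead held constant, then for policy evaluation with $s\ge2$ convergence is guaranteed if and only if $\beta+\beta^s\le1$.

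---

ITERATIVE AGGREGATION is attractive for large MDPs because a small master problem may do the work of many passes through the transition matrix. Mendelssohn [1982] proposed a procedure of this kind for the linear programming (LP) formulation. Its distinguishing feature is that both current estimates enter the master problem: values weight the columns and dual variables weight the rows. He asserted global convergence at a cost of about one sweep of successive approximations per iteration, and called for a cheaper dual update. This paper determines how much of that assertion can be recovered by adding sweeps.

Some repair is needed, because the printed subproblems return the fixed-weight disaggregation of the master solution (Lemma 2.1). The usual remedy is to alternate aggregation with sweeps or with block subproblems, as in Chatelin and Miranker [1982], Schweitzer et al. [1985], and Bertsekas and Castañon [1989]. Bertsekas and Castañon secure convergence by a safeguard on the residual. The procedure studied here, like Mendelssohn's, accepts every master solution.

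The main result is that the repaired procedure needs $\log_{1/\beta}N+O_\beta(1)$ sweeps per master problem. Let $H=1/(1-\beta)$. Under the assumptions of Section 1, the values converge when $s\ge\log_{1/\beta}(15HN)$, and so do the dual variables if the optimal policy is unique (Theorem 2.1). The proof simply lets the sweeps undo any harm done by the master problem. The lower bounds show that this cannot be improved by more than an additive constant:

- If $2\le s\le\log_{1/\beta}(N/(3H))-2$, there is a deterministic problem on which no positive dual update, however expensive, gives primal and dual convergence, except from a null set of starts (Theorem 2.2).
- If $s=1$, or if block subproblems are solved exactly, then for large $N$ there is an open set of problems and starts on which the primal and dual weights sustain each other's errors forever (Theorem 3.1).

Both failures occur for every $\beta\in(0,1)$, however small.

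Most earlier theory treats the one-sided method, which updates a single set of weights. Mandel and Sekerka [1983] prove local convergence for Leontief systems, and Earle and Van Koten [2022] prove it for a broad class of Markov chains. Marek and Mayer [1998] obtain convergence with sufficiently many smoothing steps. Marek and Pultarová [2006] give restricted global results and examples of failure. The closest predecessors of Theorem 2.2 are Pultarová [2007] and Pultarová and Marek [2011], who show that additional smoothing can destroy local convergence for stationary distributions. To my knowledge, none of this work gives matching bounds on the number of sweeps for discounted problems.

The one-sided method has a threshold too, and it can be found exactly. For a fixed policy and $s\ge2$, it converges on all problems if and only if $\beta+\beta^s\le1$ (Theorem 4.1). The dependence on $N$ therefore comes from updating the column weights. For the 78,125 states that motivate Mendelssohn's paper, with $\beta=0.9$, the two-sided procedure can fail for each $s$ from 2 to 72 and is safe from 155 on. One-sided policy evaluation is safe from 22 on.

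## 1. THE MODEL

There are $N$ states and finitely many actions. Action $k$ in state $i$ costs $c(i,k)\ge0$ and leads to state $j$ with probability $p(i,j{:}k)$. The discount factor satisfies $0<\beta<1$. For a stationary policy $f$, let $c_f$ be its cost vector and let $A_f$ be $\beta$ times its transition matrix. The primal and dual *sweeps* are

$$Tv=\min_f\,(c_f+A_fv),\qquad D_fu=\mathbf 1+A_f^\top u .$$

The optimal value function $\bar v=T\bar v$ solves the LP

$$\text{Maximize }\mathbf 1^\top v\quad\text{s.t. } v(i)-\beta\textstyle\sum_j p(i,j{:}k)v(j)\le c(i,k)\quad\text{for all } i,k. \tag{1.1}$$

It is assumed that $\bar v>0$, which can be arranged by adding a constant to the costs. If the optimal policy $f$ is unique, the nonzero optimal dual variables form the vector $\bar u=D_f\bar u$, whose sum is $NH$.

Partition the states into blocks $S_1,\dots,S_{N'}$. Given positive vectors $v$ and $u$, let $V$ be the $N\times N'$ matrix whose $n$th column equals $v$ on $S_n$ and zero elsewhere. Define $U$ from $u$ in the same way. Given a policy $f$, put weight $u(i)$ on row $(i,f(i))$ of (1.1) and zero on the other rows. All actions are aggregated together, so each block has one row of positive weight, as Mendelssohn recommends. Up to a scaling of rows and columns, his master problem is

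$$\text{Maximize }\mathbf 1^\top Vz\quad\text{s.t. } Mz\le U^\top c_f,\qquad M=U^\top(I-A_f)V. \tag{1.2}$$

The off-diagonal entries of $M$ are nonpositive. Such a matrix is called *Leontief* if it has a nonnegative inverse. This holds if and only if $Mx>0$ for some $x\ge0$, and equally if and only if $M^\top x>0$ for some $x\ge0$ (Berman and Plemmons [1979], Chapter 6). In particular, it is an open condition among such matrices.

LEMMA 1.1. *Problem* (1.2) *has an optimal solution if and only if $M$ is Leontief. Its primal and dual solutions are then unique and positive, and are given by*

$$Mz=U^\top c_f,\qquad M^\top\lambda=V^\top\mathbf 1. \tag{1.3}$$

*Proof.* A dual feasible $\lambda\ge0$ satisfies $M^\top\lambda=V^\top\mathbf 1>0$, so $M$ is Leontief. Conversely, if $M$ is Leontief then this equation has a unique solution, which is positive. Complementary slackness gives (1.3), and $z\ge0$.

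If $z_n=0$, row $n$ shows that under $f$ the states of $S_n$ have no cost and lead only to blocks with $z_m=0$. Policy $f$ would then have value zero on all these blocks, contrary to $\bar v>0$. ∎

A pair $(y,w)$ of positive vectors is an *admissible start* if $\mathbf 1^\top w\le NH$.

## 2. THE ALGORITHM AND ITS PROPERTIES

Let $y=Vz$. Mendelssohn's subproblem (2.1b) for block $S_n$ can be written as follows: maximize $\sum_{i\in S_n}x(i)$ subject to

$$\textstyle\sum_{j\in S_n}(\delta_{ij}-\beta p(i,j{:}k))\,(x(j)-y(j))\le0\quad\text{for } i\in S_n\text{ and all }k.$$

LEMMA 2.1. *The unique solution of this subproblem is $x=y$ on $S_n$.*

*Proof.* If $x-y$ had a positive maximum $d$ on $S_n$, a constraint at the maximizing state would give $d\le\beta d$. Thus every feasible $x$ satisfies $x\le y$, and $y$ is feasible. ∎

*Comment.* With a fixed partition, the printed procedure therefore keeps $v^t$ proportional to $v^0$ on each block. Take one block consisting of two absorbing states with costs 1 and 2, and let $v^0=u^0=(1,1)$. The first iterates are finite and nonnegative, but no subsequence of $v^t$ can approach $\bar v=(H,2H)$. Hence Theorem 2.2 of Mendelssohn [1982] is false as stated.

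The repaired algorithm has an integer parameter $s\ge1$. Choose an admissible start $(y^0,w^0)$, and repeat the following for $t=0,1,\dots$.

Step (*i*). Set $v^t=T^sy^t$, and choose $f=f_t$ with $c_f+A_fv^t=Tv^t$.

Step (*ii*). Set $u^t=D_f^sw^t$.

Step (*iii*). Solve the master problem (1.2) formed from $v^t,u^t,f$.

Step (*iv*). Set $y^{t+1}=Vz$ and $w^{t+1}=U\lambda$.

THEOREM 2.1. *Suppose $15HN\beta^s\le1$. From every admissible start, every master problem is Leontief and*

$$\|Tv^{t+1}-v^{t+1}\|_\infty\le\tfrac13\|Tv^t-v^t\|_\infty .$$

*Hence $v^t\to\bar v$. If the optimal policy is unique, then also $u^t\to\bar u$. The partition may change at each iteration.*

*Proof.* (i) *The master problems are Leontief.*

Assume $\|w^t\|_1\le2NH$, as is true for $t=0$. Write $A=A_f$, $u=u^t$, $v=v^t$, and

$$q^t=\mathbf 1-(I-A^\top)u=(A^\top)^s(D_fw^t-w^t).$$

Then

$$\epsilon:=\|q^t\|_\infty\le\|q^t\|_1\le\beta^s(N+4NH)\le\tfrac13 .$$

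Summing the components of $(I-A^\top)u=\mathbf 1-q^t$ gives $\|u\|_1\le\frac43NH$. Moreover, $M^\top\mathbf 1=V^\top(\mathbf 1-q^t)$ lies between $(1-\epsilon)V^\top\mathbf 1$ and $(1+\epsilon)V^\top\mathbf 1$. So $M$ is Leontief, and multiplication by $(M^\top)^{-1}\ge0$ gives

$$(1+\epsilon)^{-1}\le\lambda_n\le(1-\epsilon)^{-1}\le\tfrac32. \tag{2.1}$$

Thus $\|w^{t+1}\|_1\le2NH$, which completes the induction.

(ii) *The primal residual contracts.*

Let $r=Tv-v$. Then $M(z-\mathbf 1)=U^\top r$, so $|z-\mathbf 1|\le\zeta:=M^{-1}U^\top|r|$. Now

$$\tfrac23\,\mathbf 1^\top V\zeta\le(\mathbf 1-q^t)^\top V\zeta=\mathbf 1^\top M\zeta=u^\top|r|\le\tfrac43NH\|r\|_\infty .$$

Hence $\|y^{t+1}-v\|_\infty\le2NH\|r\|_\infty$, and so $\|Ty^{t+1}-y^{t+1}\|_\infty\le5NH\|r\|_\infty$. The next $s$ sweeps multiply this residual by at most $\beta^s$.

(iii) *The dual variables converge.*

If the optimal policy is unique, $f_t$ equals it for all large $t$. For such $t$,

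$$q^{t+1}=(A^\top)^s\big(q^t-(I-A^\top)(w^{t+1}-u^t)\big).$$

By (2.1), $\|w^{t+1}-u^t\|_1\le2\epsilon NH$. Therefore $\|q^{t+1}\|_\infty\le5NH\beta^s\epsilon\le\epsilon/3$, and $u^t\to\bar u$. ∎

The first lower bound allows Step (ii) to be replaced by any rule that produces positive weights.

THEOREM 2.2. *Let $s\ge2$ and $N\ge3H\beta^{-(s+2)}$. There are a deterministic one-action problem with $N$ states and a fixed partition with the following property. Fix any $u^0>0$. For almost every $y^0>0$ and every sequence of positive row weights $u^1,u^2,\dots$, either some master problem has no optimal solution or $(v^t,u^t)$ does not converge to $(\bar v,\bar u)$.*

*Proof.* (i) *The problem.*

Put $L=s+3$ and $m=N-L$. Since $H\beta^{-(s+2)}\ge\sum_{k=0}^{s+2}\beta^{-k}\ge L$, it follows that $m\ge2H\beta^{-(s+2)}$.

There are $m$ entry states and $L$ further states $2,\dots,L+1$. Each entry state moves to 2, and $j$ moves to $j+1$ for $2\le j\le L$. State $L+1$ is absorbing with cost $1-\beta$. All other costs are zero. The entry states have a common value after any sweep, and are given the common index 1. Thus $\bar v(j)=\beta^{L+1-j}$.

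Block $S_1$ consists of the entry states and state $L$. Block $S_2$ is $\{2,L-1\}$. Every other state is a block by itself.

(ii) *A scalar recursion.*

Write $\tilde v_j=v(j)/\bar v(j)$, and define $\tilde y_j$ likewise. Put $\mu_j=u(j)\bar v(j)$, where $\mu_1$ is summed over the entry states. The primal equations (1.3) for $y=Vz$ become $\tilde y_{L+1}=1$ and

$$\textstyle\sum_{j\in S_n}\mu_j(\tilde y_j-\tilde y_{j+1})=0$$

for every other block. The one-state blocks force $\tilde y_3=\dots=\tilde y_{L-1}$.

The $s$ sweeps replace $\tilde y_j$ by $\tilde y_{\min(j+s,L+1)}$. Hence, for $t\ge1$,

$$\tilde v^t=(a_t,a_t,a'_t,1,\dots,1)\qquad\text{with } a_t,a'_t>0. \tag{2.2}$$

For weights of this form, $\tilde y_3=\tilde y_{L-1}=z_2$ and $\tilde y_L=z_1$, since $L-1\ge4$. In particular $a_{t+1}=z_2$. The rows for $S_1$ and $S_2$ are

$$\mu_1a_t(z_1-z_2)+\mu_L(z_1-1)=0,\qquad \mu_2z_2(a_t-1)+\mu_{L-1}(z_2-z_1)=0 .$$

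Eliminating $z_1$ gives

$$a_{t+1}-1=-\Gamma_t\,(a_t-1),\qquad \Gamma_t=a_{t+1}\Big(1+\frac{a_t\mu_1}{\mu_L}\Big)\frac{\mu_2}{\mu_{L-1}}>0. \tag{2.3}$$

So if $a_1\ne1$, then $a_t\ne1$ for as long as the algorithm is defined, whatever the row weights.

(iii) *The optimum repels.*

At $u=\bar u$, one has $\mu_1=m\beta^L\ge2\beta H$. For $2\le j\le L$,

$$\mu_j=m\beta^L+\beta^{L+1-j}(1+\beta+\dots+\beta^{j-2})\in[\mu_1,\tfrac32\mu_1].$$

If $(v^t,u^t)\to(\bar v,\bar u)$, then $a_t\to1$ and $\lim\Gamma_t\ge\frac53\cdot\frac23>1$. By (2.3), this is impossible unless $a_1=1$.

(iv) *The exceptional starts form a null set.*

For fixed $u^0$, equations (1.3) make $a_1$ a rational function of $y^0$. Take $\tilde y^0_{L-2}=\tilde y^0_{L-1}=a$, and let all other components equal 1. Then $\tilde v^0$ already has the form (2.2). For $a\neq1$ close to 1, the elimination above shows that $M$ is nonsingular and that $a_1\ne1$. So $a_1-1$ is not identically zero, and it vanishes only on a null set. ∎

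*Remark.* No transition in this example stays within a block, except at the absorbing state. The same proof therefore applies if each sweep is replaced by a round of exact block subproblems, in which each block is solved with the other blocks held at their previous values.

## 3. THE CASE OF ONE SWEEP

Theorem 2.2 rests on local instability and needs two sweeps. The example for one sweep works far from the optimum and uses both sets of weights. In it, large primal and dual errors reach one block at the same time and depress its multipliers. Two other blocks overreact to the recovery, and so produce the next pair of errors.

THEOREM 3.1. *Let $0<\beta<1$, $C>1$ and $s=1$. For every sufficiently large $N$ there are a one-action problem with $N$ states and positive costs, a partition into six blocks, a state $i$, and a nonempty open set of admissible starts from which*

(a) *every master problem is Leontief, and*

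(b) *$v^t(i)>C\bar v(i)$ whenever $t$ is a multiple of 16.*

*The conclusion persists under small changes of the costs and transition probabilities. It also holds if Steps* (i) *and* (ii) *solve the primal and dual equations of each block exactly, with the other blocks held at $y^t$ and $w^t$.*

*Proof.* It is convenient to begin with a general system $v=c+Av$, $u=b+A^\top u$, where $A,b,c\ge0$. One iteration is the map

$$\Phi(v,u)=(c+AVz,\ b+A^\top U\lambda),\qquad Mz=U^\top c,\quad M^\top\lambda=V^\top b,$$

defined on the positive pairs for which $M$ is Leontief. In this proof, $v_i(t)$ denotes the value of state $i$ at iteration $t$, and other quantities are written similarly. The master equations imply

$$z_n(t)=\frac{\sum_{i\in S_n}u_i(t)v_i(t+1)}{\sum_{i\in S_n}u_i(t)v_i(t)},\qquad \lambda_n(t)=\frac{\sum_{i\in S_n}u_i(t+1)v_i(t)}{\sum_{i\in S_n}u_i(t)v_i(t)}. \tag{3.1}$$

Call a nonempty open set $\mathcal O$ a *trap* if its closure is compact and $\Phi^{16}$ is defined on that closure and maps it into $\mathcal O$. By compactness, a trap survives sufficiently small changes in the map. A trap is first built for a limiting system and then transferred to an MDP.

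(i) *The network.*

Let $\varepsilon>0$ be small and $B$ large. Let $A$ be the adjacency matrix of three disjoint paths and three isolated states. All entries of $b$ and $c$ not listed below are zero.

- The main path is $-7\to-6\to\dots\to7$, with $b_{-7}=c_7=\varepsilon^5$.
- The second path is $x_0\to\dots\to x_5$, with $b_{x_0}=\varepsilon$, $c_{x_0}=\varepsilon^4$ and $c_{x_5}=1$.
- The third path is $x'_5\to\dots\to x'_0$, with $c_{x'_0}=\varepsilon$, $b_{x'_0}=\varepsilon^4$ and $b_{x'_5}=1$.
- The isolated states are $o$, with $b=c=1$, and $g_0,g_1$, each with $b=c=B$.

Three of the blocks are

$$W=\{0,x_5,x'_5,o\},\qquad X=\{3,7,x_0\},\qquad Y=\{-3,-7,x'_0\}.$$

For $k=0,1$, block $G_k$ consists of $g_k$ and the remaining path states whose index has parity $k$. No arc lies within a block, and none joins two states of $W\cup X\cup Y$. Reversing all arcs gives a symmetry that exchanges $b$ with $c$, $u$ with $v$, $\lambda$ with $z$, and $X$ with $Y$.

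(ii) *The limit $B\to\infty$.*

Measure the weights of $g_0$ and $g_1$ in units of $B$, and divide the rows $G_0,G_1$ of the master problem by $B^2$. The matrix then tends to a triangular matrix with positive diagonal. Thus $M$ is Leontief for large $B$, and $z_{G_k}\to1/v_{g_k}$. Likewise $\lambda_{G_k}\to1/u_{g_k}$. These statements hold uniformly on compact sets of positive pairs. So $\Phi$ tends to a continuous map $\Phi_\infty$ of the positive pairs into themselves.

After one application of $\Phi_\infty$, the multipliers of $G_0$ and $G_1$ always equal 1. Equations (3.1) continue to hold for $W,X,Y$. Each weight is then determined by the multipliers of the preceding 14 iterations, because the longest path has 14 arcs. If the factor $\varepsilon^5$ is removed from each weight on the main path, the weights needed below are

$$
\begin{aligned}
&v_0(t)=z_X(t-3)\,z_X(t-7), && u_0(t)=\lambda_Y(t-3)\,\lambda_Y(t-7),\\
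&v_3(t)=z_X(t-4), && u_3(t)=\lambda_W(t-3)\,u_0(t-3),\\
&v_7(t)=1, && u_7(t)=\lambda_X(t-4)\,u_3(t-4),\\
&v_{x_0}(t)=\varepsilon^4+z_W(t-5), && u_{x_0}(t)=\varepsilon,\\
&v_{x_5}(t)=1, && u_{x_5}(t)=\varepsilon\,\lambda_X(t-5).
\end{aligned}\tag{3.2}
$$

With this convention, each main-path term in (3.1) carries the factor $\varepsilon^{10}$.

(iii) *The limiting map has a trap.*

Consider the following pattern, where times are taken modulo 4.

| Multipliers | $t\equiv0$ | $t\equiv1$ | $t\equiv2$ | $t\equiv3$ |
|---|---|---|---|---|
| $z_W,\ \lambda_W$ | $\varepsilon^6$ | 1 | 1 | 1 |
| $z_X,\ \lambda_Y$ | $\varepsilon^4$ | $\varepsilon^{-4}$ | 1 | 1 |
| $\lambda_X,\ z_Y$ | 1 | 1 | 1 | 1 |

Call a time *regular* if each multiplier is within a prescribed factor of its entry. The factor is 32 for the entry $\varepsilon^6$, 1.1 for the rest of the first row, and 2 for the other rows.

The claim is that, for small $\varepsilon$, if times $t-14,\dots,t-1$ are regular then time $t$ is regular with strict inequalities. By symmetry it suffices to treat $W$ and $X$. Below, $t'$ and $t''$ range over $\{t,t+1\}$, and the implied constants are absolute.

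*Block $W$.* State $o$ contributes 1 to each sum in (3.1), and $x_5,x'_5$ contribute $O(\varepsilon)$. By (3.2), both $u_0$ and $v_0$ are within a factor 4 of $\varepsilon^{-8}$ at times $\equiv0$, and are $O(1)$ at other times. Thus $\varepsilon^{10}u_0(t')v_0(t'')=O(\varepsilon^2)$ unless $t'=t''\equiv0$. In that case it is within a factor 16 of $\varepsilon^{-6}$.

This exception can occur only in a denominator of (3.1). So $z_W(t)$ and $\lambda_W(t)$ are within a factor $16+O(\varepsilon)$ of $\varepsilon^6$ if $t\equiv0$, and equal $1+O(\varepsilon)$ otherwise.

*Block $X$.* The weights $u_3$ and $u_7$ are $O(\varepsilon^{-2})$ at times $\equiv3$ and $O(1)$ otherwise. The weight $v_3$ is $O(\varepsilon^{-4})$ at times $\equiv1$ and $O(1)$ otherwise. The residues 1 and 3 are not adjacent, so the two large factors never meet in (3.1). States 3 and 7 therefore contribute $O(\varepsilon^6)$ to each sum.

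State $x_0$ contributes at least $\varepsilon^5$. Hence

$$\lambda_X(t)=1+O(\varepsilon),\qquad z_X(t)=(1+O(\varepsilon))\,\frac{v_{x_0}(t+1)}{v_{x_0}(t)} .$$

Now $v_{x_0}=\varepsilon^4(1+O(\varepsilon^2))$ at times $\equiv1$, and it is within a factor $1.1+O(\varepsilon)$ of 1 otherwise. So $z_X(t)$ is within a factor $1.21+O(\varepsilon)$ of its entry. This proves the claim.

Fix such an $\varepsilon$ with $\varepsilon^{-8}>8C$. Let $\mathcal K$ be the compact set of pairs at time 0 that are determined by regular multipliers at times $-14,\dots,-1$. From any point of $\mathcal K$, times $0,\dots,15$ are strictly regular. By continuity they are regular from any point in the closure of a small neighborhood $\mathcal O$ of $\mathcal K$. The pair at time 16 is determined by the multipliers at times $2,\dots,15$, so it lies in $\mathcal K$. Thus $\mathcal O$ is a trap.

On $\mathcal K$, the value of state 0 is at least $\varepsilon^{-8}/4$ times its true value. Take $\mathcal O$ so small that this ratio exceeds $2C$ on its closure.

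(iv) *Conversion to an MDP.*

Take $B$ finite and large, and increase $c$ slightly to make it positive. The trap survives. Since the graph is acyclic, $h=(I-A/\beta)^{-1}\mathbf 1$ is positive and satisfies $Ah\le\beta h$. Multiply $h$ by a large constant, put $m_i=\lfloor b_ih_i\rfloor+1$, and replace $b_i$ by $m_i/h_i$. This changes $b_i$ by at most $1/h_i$, so the trap again survives. Since $o$ is isolated, $h_o$ may be increased further, and $m_o$ may be any sufficiently large integer.

Replace each state $i$ by $m_i$ copies in the same block. A copy of $i$ moves to each copy of $j$ with probability $A_{ij}h_j/(\beta h_im_j)$. With the remaining probability $\pi_i$ it moves to a new absorbing state $\Omega$, which forms the sixth block. Give $\Omega$ the cost $(1-\beta)\tau$, and give each copy of $i$ the cost $c_i/h_i-\beta\pi_i\tau$. All costs are positive for small $\tau>0$.

The weights of the one-state block $\Omega$ cancel from the iteration and may be ignored. Every master problem gives $y(\Omega)=\tau$. Embed the pairs of the network by assigning to each copy of $i$ the weights

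$$v_i/h_i\quad\text{and}\quad h_iu_i/m_i .$$

Substitution shows that the master equations of the other five blocks are those of the network, and that the sweeps correspond as well. So the iteration $\hat\Phi$ of the MDP agrees with $\Phi$ on embedded pairs.

Copies of a state have identical rows, columns and costs, so every value of $\hat\Phi$ is an embedded pair. Consequently the set of pairs that $\hat\Phi^{16}$ sends into the embedded trap is open. It contains the closure of the embedded trap. A small neighborhood of that closure is therefore a trap for $\hat\Phi$. If all the changes above are small enough, $v(i)>\frac32C\bar v(i)$ on this trap for a copy $i$ of state 0.

(v) *The starts.*

From a point of this trap, let $(y,w)$ be the output of the sixteenth master problem. One sweep takes $(y,w)$ into the trap. Reset $w$ to 1 on $\Omega$ and on the copies of $o$, which affects only $u(\Omega)$. The sum of the other components of $w$ is bounded independently of $m_o$. Thus $\mathbf 1^\top w\le N+O(1)<NH$ for large $m_o$. Every start near $(y,w)$ is then admissible and satisfies (a) and (b).

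No transition stays within a block, except at $\Omega$. Exact block subproblems therefore give the same iteration as one sweep. Both iterations depend continuously on the data, so the conclusion persists for nearby problems. ∎

Call $s$ *sufficient* for $(N,\beta)$ if the algorithm is well defined and $(v^t,u^t)\to(\bar v,\bar u)$ for every $N$-state problem with $\bar v>0$ and a unique optimal policy, every partition, and every admissible start. Theorems 2.1, 2.2 and 3.1 combine as follows.

COROLLARY 3.1. *Let $0<\beta<1$, and let $N$ be sufficiently large in terms of $\beta$. Every $s\ge\log_{1/\beta}(15HN)$ is sufficient. No $s$ with $1\le s\le\log_{1/\beta}(N/(3H))-2$ is sufficient.*

## 4. THE ALGORITHM WITH CONSTANT COLUMN WEIGHTS

Consider a one-action problem with $A=\beta P$ and a fixed partition $\sigma$. Let $E$ be the matrix of block indicators. Keep Steps (i) and (ii), and replace Steps (iii) and (iv) by

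$$M=U^\top(I-A)E,\qquad y^{t+1}=v^t+EM^{-1}U^\top(Tv^t-v^t),\qquad w^{t+1}=U(M^\top)^{-1}E^\top\mathbf 1. \tag{4.1}$$

The matrix $M$ is always Leontief, since $M\mathbf 1=(1-\beta)U^\top\mathbf 1>0$. The dual iteration no longer involves $v$. It rescales $u^t$ on each block so that $w^{t+1}$ and $Dw^{t+1}$ have the same block sums. This is classical aggregation/disaggregation for a discounted occupation measure, such as PageRank.

THEOREM 4.1. *Let $s\ge2$ and $0<\beta<1$. If $\beta+\beta^s\le1$, then under* (4.1) *the pair $(v^t,u^t)$ converges to $(\bar v,\bar u)$ for every one-action problem, every fixed partition and every positive start. If $\beta+\beta^s>1$, there are a one-action problem, a partition and a nonempty open set of admissible starts from which $u^t$ converges to a vector other than $\bar u$.*

*Proof.* Parts (i) and (ii) assume $\beta+\beta^s\le1$. They use the log-sum inequality and the chain rule for relative entropy (Cover and Thomas [2006], Chapter 2). The remaining parts assume $\beta+\beta^s>1$.

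(i) *The dual variables converge.*

Let

$$\phi(a,b)=a\ln(a/b)-a+b=\int_b^a\frac{a-\xi}{\xi}\,d\xi,\qquad \phi(0,0)=0 .$$

This function is nonnegative, positively homogeneous and subadditive. For $x>0$, write $x(S)$ for the sum of $x$ over $S$, and put

$$F(x)=\textstyle\sum_i\phi(\bar u(i),x(i)),\qquad F_\sigma(x)=\sum_n\phi(\bar u(S_n),x(S_n)).$$

Then $0\le F_\sigma\le F$. The difference $F-F_\sigma$ does not change when $x$ is rescaled on each block.

Let $\theta=NH/(NH+1)$. The integral shows that $\phi(1+a,1+b)\le\theta\phi(a,b)$ when $a,b\le NH$. By subadditivity, and because the rows of $A$ sum to $\beta$,

$$F(Dx)\le\theta\textstyle\sum_{i,j}A_{ij}\,\phi(\bar u(i),x(i))=\theta\beta F(x)\qquad\text{whenever }\mathbf 1^\top x=NH. \tag{4.2}$$

The vector $w=w^{t+1}$ has the same block sums as $Dw$. Its sum is therefore $NH$, and $D$ preserves this sum. Thus $F_\sigma(w)=F_\sigma(Dw)\le F(Dw)\le\beta F(w)$, and so

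$$(1-\beta)F(w)\le F(w)-F_\sigma(w)=F(u^t)-F_\sigma(u^t)\le F(u^t).$$

Applying (4.2) $s$ times gives, for every $u^t>0$,

$$F(u^{t+1})\le\frac{(\theta\beta)^s}{1-\beta}\,F(u^t)\le\theta F(u^t). \tag{4.3}$$

Hence $u^t\to\bar u$.

(ii) *The values converge.*

Put $R(u)=I-(I-A)EM^{-1}U^\top$ and $r^t=Tv^t-v^t$. From (4.1),

$$r^{t+1}=A^sR(u^t)\,r^t,\qquad u^{t+1}-\bar u=(R(u^t)A^s)^\top(u^t-\bar u).$$

Expanding (4.3) to second order at $\bar u$ shows that $(R(\bar u)A^s)^\top$ is a contraction in the norm $(\sum_ix(i)^2/\bar u(i))^{1/2}$. So $A^sR(\bar u)$ has spectral radius less than 1. Since $R(u^t)\to R(\bar u)$, it follows that $r^t\to0$.

(iii) *The counterexample.*

Let $0<\eta<1$ and $\gamma=\beta/(1-\beta+\beta\eta)$. As $\eta\to0$ and $m\to\infty$,

$$\kappa:=(1-\eta)\gamma\beta^s\sum_{k=0}^{m-1}\beta^{sk}\ \longrightarrow\ \frac{\beta^{s+1}}{(1-\beta)(1-\beta^s)} .$$

The limit exceeds 1 exactly when $\beta+\beta^s>1$. Fix $\eta$ and $m$ with $\kappa>1$.

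The main states are $a_1,\dots,a_m$, $d_1,\dots,d_m$, and an absorbing state $o=a_{m+1}$. They are joined by *routes*, each a path of exactly $s$ arcs with its own interior states.

- From $a_k$ the process follows a route to $a_{k+1}$.
- From $d_k$ it follows a route to $a_1$ with probability $1-\eta$, and a route back to $d_k$ with probability $\eta$.

For $1\le k\le m$, block $S_k$ consists of $d_k$ and the first interior states of the routes from $a_k$ to $a_{k+1}$ and from $d_k$ to $a_1$. These states exist because $s\ge2$. Block $S_0$ contains all other states.

For the moment replace the dual sweep by $x\mapsto(1-\beta)b+\beta P^\top x$, where $b$ is the unit mass at $o$. The master solution $w$ then has sum 1. The iteration depends only on the *shares* $u(i)/u(S_n)$, $i\in S_n$, and it is a rational map of the shares and of $b$.

(iv) *A false fixed point.*

Suppose that all interior states have share zero. The master equation for $S_k$ gives $w(d_k)=\gamma w(a_k)$. After $s$ sweeps, the resulting vector $x$ again vanishes on the interior states, and

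$$x(a_1)=(1-\eta)\gamma\beta^s\textstyle\sum_{k=1}^m w(a_k),\qquad x(a_{k+1})=\beta^sw(a_k)\ \ (k<m),\qquad x(d_k)=\eta\beta^sw(d_k).$$

Since $w$ has sum 1,

$$x(o)=w(o)+(1-\beta^s)(1+\gamma)\textstyle\sum_{k=1}^m w(a_k)+\beta^sw(a_m).$$

The shares of $(o,a_1,\dots,a_m)$ thus undergo the normalized power method for a matrix

$$\begin{pmatrix}1&\ell^\top\\0&\Lambda\end{pmatrix},\qquad \ell>0 .$$

The matrix $\Lambda$ has a positive first row and a positive subdiagonal, so it is primitive. Its Perron root $\rho$ solves

$$(1-\eta)\gamma\beta^s\textstyle\sum_{k=1}^m\beta^{s(k-1)}\rho^{-k}=1 .$$

Since $\kappa>1$, it follows that $\rho>1$. So $\rho$ is a simple and strictly dominant eigenvalue of the whole matrix, with a positive eigenvector.

This eigenvector gives a fixed point of the iteration on shares. All block sums of $x$ are positive there, so the iteration is smooth nearby. Within the invariant face on which the interior shares vanish, its Jacobian has spectral radius less than 1.

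(v) *The fixed point attracts and persists.*

Since the face is invariant, the full Jacobian is block triangular. It remains to examine the block for the interior shares. In $s$ steps an interior state moves to the same position on a following route, or to $o$. Order the routes as follows: first the loops at the $d_k$, then the routes from $d_k$ to $a_1$, and then the routes from $a_k$ to $a_{k+1}$ by increasing $k$. In this order the block is triangular.

Its only nonzero diagonal entries come from the loops, and equal $\eta\beta^sw(S_0)/x(S_0)$. Both $w$ and $x$ have sum 1, and $x(d_k)\le w(d_k)$, so $x(S_0)\ge w(S_0)$. These entries are therefore less than 1, and the full Jacobian has spectral radius less than 1.

By the implicit function theorem, there is a nearby attracting fixed point for every positive probability vector $b$ close enough to the unit mass at $o$. It is a limit of nonnegative iterates and is the image of a sweep with $b>0$, so it is positive. Its share of $a_1$ stays bounded away from zero as $b$ approaches the unit mass. The true share of $a_1$ tends to zero.

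Finally, replace $o$ by a large number of copies in $S_0$, and divide each transition into $o$ equally among them. After normalization, the source $\mathbf 1$ of the enlarged problem acts as such a vector $b$. The costs may be any positive numbers. The master solution $w$ at the false fixed point has sum $NH$, and the starts near $w$ with smaller sum form the required open set. ∎

*Comment.* For $s=2$ the critical discount factor is $(\sqrt5-1)/2$. For the customary PageRank value $\beta=0.85$, each $s$ from 2 to 11 can converge to a wrong answer, and every $s\ge12$ is safe.

## 5. CONCLUSION

When both the primal and the dual iterates serve as aggregation weights, guaranteed convergence costs $\log_{1/\beta}N+O_\beta(1)$ sweeps per master problem. That many sweeps already reduce the error by a factor of order $N$ without any aggregation. Below this threshold and with at least two sweeps, no positive dual update restores the guarantee. Holding the column weights constant removes the dependence on $N$ for policy evaluation, where the exact condition for $s\ge2$ is $\beta+\beta^s\le1$.

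The lower bounds are worst-case results for procedures that accept every master solution. They do not cover damping, residual safeguards, or partitions chosen to suit the problem. The additive constant in Corollary 3.1 remains to be determined, as does the counterpart of Theorem 4.1 when the policy changes between iterations.
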